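# SHARP DIMENSION DEPENDENCE IN THE SEMISMOOTHNESS OF SPECTRAL GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yang proved that the gradient of a spectral function $(f\circ\lambda)$ of $n\times n$ symmetric matrices inherits $\rho$-order semismoothness, $0<\rho\le1$, from $\nabla f$. We determine how much is lost in this passage, measuring semismoothness at a point by the best constant valid for all perturbations. We prove the following. (a) The constant can grow by a factor of order $\sqrt n$, even for smooth strongly convex $f$ with condition number at most 20, and it cannot grow by a larger order. (b) For large $n$, the undamped Newton method can solve $\nabla f(z)=\lambda(X)$ in at most two steps from every starting point, and yet have a cycle for $\nabla(f\circ\lambda)(Z)=X$. (c) On Hilbert–Schmidt operators, a Lipschitz gradient still passes on its semismoothness, but it need not pass on any rate, even if it is strongly semismooth everywhere.

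**Key words.** spectral function, semismooth function, dimension dependence, Newton's method, Hilbert–Schmidt operator

**AMS subject classifications.** 49J52, 49M15, 15A18, 47B10

## 1. Introduction

Many properties of a symmetric function $f$ on $\mathbb R^n$ pass to the spectral function $(f\circ\lambda)$, where $\lambda$ is the eigenvalue map. Convexity [7], differentiability [11], and twice differentiability [12] are the basic examples. Qi and Yang [13] added semismoothness, the $LC^1$ property (a locally Lipschitz gradient), and the $SC^1$ property (a semismooth gradient). In particular, [13, Prop. 4.5] shows that $\nabla(f\circ\lambda)$ is $\rho$-order semismooth whenever $\nabla f$ is, for $0<\rho\le1$. This is the property behind convergence of order $1+\rho$ of generalized Newton methods [14].

The separable case is due to Chen, Qi, and Tseng [6]. Later work covers Löwner operators on Euclidean Jordan algebras [16] and the general spectral operators of Ding, Sun, Sun, and Toh [8]. These theorems concern a fixed dimension and leave their constants unspecified. Chen, Ma, and Sun [5] showed that projections onto slices of the semidefinite cone can have arbitrarily small order of semismoothness, but those projections are not spectral operators. For compact operators, a convex and first-order theory was developed in [4].

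The constant matters because it controls the size of the region in which Newton's method is guaranteed to converge. There are good reasons to expect it to be inherited with no dependence on $n$. The Lipschitz constant of $\nabla f$ is inherited exactly, and so is the semismoothness constant of $f$ itself (see the remarks in section 3).

We show that this expectation is false for the $SC^1$ theorem. The semismoothness constant of the gradient can grow by a factor $\sqrt n/600$ (Proposition 3.3), and it never grows by more than an absolute multiple of $\sqrt n$ (Proposition 3.5). For large $n$, the same example has a vector Newton iteration that always terminates within two steps and a matrix Newton iteration that has a cycle.

We then find what remains of the theorem in infinite dimensions. Semismoothness of a Lipschitz gradient is inherited (Proposition 4.2). However, the relative residual can tend to zero arbitrarily slowly although $\nabla f$ is strongly semismooth everywhere (Proposition 5.1). To our knowledge, no lower bound growing with $n$, and no such counterexample, was known.

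The examples exploit the divided differences in the Hessian formula of Lewis and Sendov [12]. Each is an average of second derivatives of $f$ along a segment. When the eigenvalue gaps have very different sizes, these averages essentially sample disjoint regions. The Hessian of $f$ can then be close to a rank-one perturbation of the identity at every point, while the Hessian of $(f\circ\lambda)$ at one matrix differs substantially from the identity in about $n/3$ directions.

Our notation is as follows. The space of real symmetric $n\times n$ matrices is $\mathcal S^n$. Vectors carry the Euclidean norm, elements of $\mathcal S^n$ the Frobenius norm, and derivatives the operator norm. We write $\operatorname{Diag}[y]$ for the diagonal matrix with diagonal $y$, and $\operatorname{diag}[X]$ for the diagonal of $X$. The set of all permutations $Px$ of $x$ is $\operatorname{orb}x$, and $d_{ij}:=e_i-e_j$. The closed ball with center $x$ and radius $t$ is $\mathcal B(x,t)$. Throughout,
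$$F:=f\circ\lambda,\qquad g:=\nabla f,\qquad G:=\nabla F.$$
The letter $C$ denotes absolute constants, independent of $n$ and $\rho$, which may change from line to line.

## 2. Miscellaneous

This section defines the semismoothness constant and collects the derivative formulas that we use.

### 2.1. Basic concepts

Let $\Phi$ be a locally Lipschitz map between separable real Hilbert spaces, and let $\mathcal D_\Phi$ be the set of points where it is Gâteaux differentiable. In finite dimensions these are its points of Fréchet differentiability. The complement of $\mathcal D_\Phi$ is null for every nondegenerate Gaussian measure [2, Chap. 6]. Hence $\mathcal D_\Phi$ is dense. By Fubini's theorem, a bound for $\|\Phi'(z)^Te\|$ at the points of $\mathcal D_\Phi$ in an open ball is a Lipschitz constant for $\langle e,\Phi\rangle$ on that ball.

For $y\in\mathcal D_\Phi$ and $0<\rho\le1$, define the *residual* and the *semismoothness constant* by
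$$R_\Phi(y,x):=\Phi(y)-\Phi(x)-\Phi'(y)(y-x),\qquad M_\rho(\Phi,x):=\sup_{y\in\mathcal D_\Phi\setminus\{x\}}\frac{\|R_\Phi(y,x)\|}{\|y-x\|^{1+\rho}}.$$

**Definition 2.1.** The map $\Phi$ is *semismooth* at $x$ if it is directionally differentiable at $x$ and $R_\Phi(y,x)=o(\|y-x\|)$ as $y\to x$ in $\mathcal D_\Phi$. It is *$\rho$-order semismooth* at $x$ if, in addition, the residual is $O(\|y-x\|^{1+\rho})$. The case $\rho=1$ is called *strong semismoothness*.

In finite dimensions this agrees with the definition by generalized Jacobians; see [15, Thm. 3.7]. For globally Lipschitz $\Phi$, the $O$-estimate is equivalent to $M_\rho(\Phi,x)<\infty$. We use a supremum because upper limits as $y\to x$ cannot be compared even for $n=2$: the function $\max\{x_1,x_2\}$ is linear near $(1,0)$, whereas $\lambda_1$ has a nonzero third derivative at $\operatorname{Diag}[1,0]$.

If $\Phi'(y)$ is invertible, the Newton step $y\mapsto y^+$ for the equation $\Phi(\cdot)=\Phi(x)$ satisfies
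$$y^+-x=-\Phi'(y)^{-1}R_\Phi(y,x).\tag{1}$$

### 2.2. Derivatives of spectral functions

Let $f$ be a symmetric $LC^1$ function. Then $g(Py)=Pg(y)$, so that
$$\|R_g(y,Px)\|=\|R_g(P^{-1}y,x)\|.\tag{2}$$
For $y\in\mathcal D_g$ put $A_{ii}(y):=0$ and, for $i\ne j$,
$$A_{ij}(y):=\frac{g_i(y)-g_j(y)}{y_i-y_j}\quad\text{if }y_i\ne y_j,\qquad A_{ij}(y):=\tfrac12\langle g'(y)d_{ij},d_{ij}\rangle\quad\text{if }y_i=y_j.$$

**Lemma 2.2** (see [11, Thm. 1.1] and [12, Thms. 3.3, 4.2]). *Let $Y=U\operatorname{Diag}[y]U^T$ with $U$ orthogonal. Then $G(Y)=U\operatorname{Diag}[g(y)]U^T$. Moreover, $Y\in\mathcal D_G$ if and only if $y\in\mathcal D_g$, and in that case*
$$G'(Y)H=U\big(\operatorname{Diag}[g'(y)\operatorname{diag}[\tilde H]]+A(y)\circ\tilde H\big)U^T,\qquad \tilde H:=U^THU,$$
*where $\circ$ is the entrywise product. If $f$ is $C^2$, so is $F$.*

Since $F$ is convex whenever $f$ is [7], bounds $\mu I\preceq\nabla^2f\preceq LI$ pass unchanged to $\nabla^2F$.

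The next lemma also holds for symmetric functions on $\ell^2$, that is, functions invariant under all permutations of the coordinates.

**Lemma 2.3.** *Suppose $\|g'(z)d_{ij}\|\le K$ for all $z\in\mathcal D_g$ in an open ball. Then $g_i-g_j$ is $K$-Lipschitz on the ball. If the ball contains $y\in\mathcal D_g$ and its projection onto $\{z:z_i=z_j\}$, then $|A_{ij}(y)|\le K$.*

*Proof.* The Hessian $g'(z)$ is self-adjoint, so $g'(z)d_{ij}$ is the gradient of $g_i-g_j$. This function vanishes on $\{z:z_i=z_j\}$, whose distance from $y$ is $|y_i-y_j|/\sqrt2$. The case $y_i=y_j$ follows from the definition of $A_{ij}$. ∎

We shall often work in an eigenbasis of $Y$, writing
$$Y=\operatorname{Diag}[y],\quad X=U\operatorname{Diag}[x]U^T,\quad r:=\|Y-X\|,\quad r_i^2:=\sum_kU_{ik}^2(x_k-y_i)^2.\tag{3}$$
Here $r_i=\|(X-Y)e_i\|$, so $\sum_ir_i^2=r^2$. Also $\sum_{i\ne j}X_{ij}^2\le r^2$.

The matrix $(U_{ik}^2)$ is doubly stochastic. By Birkhoff's theorem [3] it is a convex combination $\sum_Pw_PP$ of permutation matrices, and therefore
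$$\operatorname{diag}[X]=\sum_Pw_PPx,\qquad \sum_Pw_P\|y-Px\|^2=r^2.\tag{4}$$
In particular, the eigenvalues can be ordered so that $\|y-x\|\le r$. This device is due to Hoffman and Wielandt [9]. See [1] for a related use in sharp Lipschitz estimates.

## 3. Semismoothness constants of $SC^1$ spectral functions

We prove the lower bound first and then show that its order is exact. The lower bound rests on two lemmas. The first prescribes many divided differences at one point while keeping the Hessian almost of rank one everywhere.

**Lemma 3.1.** *For each $\epsilon\in(0,1)$ there is $\sigma\in(0,1/100)$ with the following property, in every $\mathbb R^n$ and in $\ell^2$.*

*Let $w$ be a finitely supported vector whose distinct coordinate values differ by at least $\gamma>0$. Let $\{i_b,j_b\}$, $b=1,\dots,N$, be disjoint pairs such that $w_{i_b}=w_{j_b}$ and no third coordinate has this value. Suppose that $|\alpha_b|\le\alpha$, $s_0=\gamma$, and $0<s_b\le\sigma s_{b-1}$. Put*
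$$v_b:=d_{i_bj_b}/\sqrt2,\qquad y:=w+\sum_bs_bv_b,\qquad S:=\{z:\operatorname{dist}(z,\operatorname{orb}w)\le\epsilon\gamma\}.$$
*Then there is a symmetric $C^\infty$ function $p$ such that the following hold.*

(a) *$y\in\operatorname{int}S$, and $p$ is affine near $y$ with gradient $-\sum_b\alpha_bs_bv_b$.*

(b) *$p$ vanishes outside $S$, and $\|\nabla p\|\le\epsilon\alpha\gamma$ everywhere.*

(c) *At each point $z$ one can write*
$$\nabla^2p(z)=\beta vv^T+E,\qquad v=d_{ij}/\sqrt2,\quad|\beta|\le\tfrac98\alpha,\quad\|E\|\le\epsilon\alpha.$$
*If $\beta\ne0$, then $z_i$ and $z_j$ are within $\epsilon\gamma$ of one of the values $w_{i_b}$.*

*Proof.* Fix an even, compactly supported $\psi\in C^\infty(\mathbb R)$ with $|\psi''|\le9/8$ and $\psi'=1$ on $[19/20,21/20]$. It exists because $20/19<9/8$. Fix also $\zeta(z)=\chi(\|z\|^2)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $(-\infty,1/4]$, and $\chi=0$ on $[1,\infty)$. For $K\ge10$ define
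$$w^b:=w+\sum_{c<b}s_cv_c,\qquad p_b(z):=-\alpha_bs_b^2\,\psi\Big(\frac{\langle z,v_b\rangle}{s_b}\Big)\,\zeta\Big(\frac{z-w^b}{Ks_b}\Big).$$
The function $p_b$ is supported in $B_b:=\mathcal B(w^b,Ks_b)$. The product rule gives
$$\|\nabla p_b\|\le C\alpha s_b,\qquad\big\|\nabla^2p_b+\alpha_b\psi''(\cdot)\zeta(\cdot)v_bv_b^T\big\|\le C\alpha/K.\tag{5}$$
With this $C$, choose $K\ge C/\epsilon$. Then choose $\sigma$ so that $(K+2)\sigma\le\epsilon/100$ and $2C\sigma\le\epsilon$.

We have $\|y-w^b\|\le2s_b$ and $\langle y,v_b\rangle=s_b$. Hence $p_b$ is affine on $\mathcal B(y,s_b/20)$, with gradient $-\alpha_bs_bv_b$. Moreover,
$$B_c\subset\mathcal B(y,s_b/100)\subset\mathcal B(y,s_b/20)\subset B_b\qquad(c>b).\tag{6}$$

Distinct coordinate values of $w^b$ differ by at least $s_{b-1}$. Thus distinct points of $\operatorname{orb}w^b$ are at least $s_{b-1}\ge100Ks_b$ apart. A permutation that fixes $w^b$ sends $v_b$ to $\pm v_b$, so it leaves $p_b$ unchanged. Consequently there is a symmetric $C^\infty$ function $\tilde p_b$ that equals $p_b$ near $B_b$ and vanishes off the permuted copies of $B_b$. Let $p:=\sum_b\tilde p_b$. Parts (a) and (b) follow from (5), (6), and the choice of $\sigma$.

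For (c), suppose $z$ lies in a permuted copy of some $B_b$, since otherwise $p$ vanishes near $z$. Take the largest such $b$. By symmetry we may assume $z\in B_b$. Near $z$, the terms $\tilde p_c$ with $c>b$ vanish, and those with $c<b$ are affine by (6). Thus $\nabla^2p(z)=\nabla^2p_b(z)$, and (5) applies. Finally, $z_{i_b}$ and $z_{j_b}$ are within $Ks_b\le\epsilon\gamma$ of $w_{i_b}$. ∎

Suppose now that $y$ has distinct coordinates and that $f-\frac12\|\cdot\|^2$ is affine near $y$, with gradient $q$. By Lemma 2.2, the Newton step for the equation $G(Z)=X$ sends $U\operatorname{Diag}[y]U^T$ to $\Psi(X;U,y,q):=UTU^T$, where
$$T_{ii}=(U^TXU)_{ii}-q_i,\qquad T_{ij}=\frac{(U^TXU)_{ij}}{A_{ij}},\qquad A_{ij}=1+\frac{q_i-q_j}{y_i-y_j}\quad(i\ne j),\tag{7}$$
provided that no $A_{ij}$ with $i\neq j$ vanishes. The second lemma finds a cycle of this formula in dimension three. Let $X_0:=\operatorname{Diag}[1,0,-1]$, and let $J$ be the permutation matrix that exchanges $e_1$ and $e_3$.

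**Lemma 3.2.** *For all small $\delta>0$ there are numbers $m(\delta)$, $\alpha(\delta)$ and an orthogonal matrix $U(\delta)$ such that, with*
$$y=(m+\delta,m-\delta,-2m),\qquad q=(-\alpha\delta,\alpha\delta,0),\qquad Y(\delta)=U\operatorname{Diag}[y]U^T,$$
*we have*
$$\Psi(X_0;U,y,q)=-JY(\delta)J,\qquad\Psi(X_0;JU,-y,-q)=Y(\delta).\tag{8}$$
*As $\delta\to0$, $m\to1$, $\alpha\to2/3$, and $Y(\delta)\to\operatorname{Diag}[1,1,-2]$.*

*Proof.* Since $JX_0J=-X_0$, replacing $(U,y,q)$ by $(JU,-y,-q)$ changes $T$ to $-T$. So the second equation in (8) follows from the first.

Write $U=e^\Omega U_0$, where $\Omega$ is skew-symmetric and $U_0$ has columns $(e_1+e_2)/\sqrt2$, $(e_1-e_2)/\sqrt2$, $e_3$. The denominators in (7) are
$$A_{12}=1-\alpha,\qquad A_{13}=1-\frac{\alpha\delta}{3m+\delta},\qquad A_{23}=1+\frac{\alpha\delta}{3m-\delta}.$$
Hence $\Theta(\delta,m,\alpha,\Omega):=\Psi(X_0;U,y,q)+JYJ$ extends smoothly to a neighborhood of $(0,1,2/3,0)$. Its values lie in the five-dimensional space of traceless symmetric matrices.

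At $\delta=0$, with $D_\Omega:=e^\Omega\operatorname{Diag}[1,-1,0]e^{-\Omega}$,
$$\Theta=X_0+\frac{\alpha}{2(1-\alpha)}\langle X_0,D_\Omega\rangle D_\Omega+mJe^\Omega\operatorname{Diag}[1,1,-2]e^{-\Omega}J.$$
This vanishes at $(m,\alpha,\Omega)=(1,2/3,0)$. Its derivative there in the direction $(\dot m,\dot\alpha,\dot\Omega)$ has diagonal
$$\tfrac92\dot\alpha\,(1,-1,0)+\dot m\,(-2,1,1),$$
and its $(1,2)$, $(1,3)$, and $(2,3)$ entries are
$$-2\dot\Omega_{12}-3\dot\Omega_{23},\qquad-4\dot\Omega_{13},\qquad\dot\Omega_{23}.$$
The derivative is therefore invertible, and the implicit function theorem solves $\Theta=0$ for small $\delta$. ∎

We now place many copies of this cycle at different scales.

**Proposition 3.3.** *For every $n\ge3$ there are a symmetric $C^\infty$ function $f$ on $\mathbb R^n$ with $\frac1{10}I\preceq\nabla^2f\preceq2I$ and a matrix $X=\operatorname{Diag}[x]$ with $g(x)=x$ and $G(X)=X$ such that the following hold.*

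(a) *For every $\rho\in(0,1]$, we have $0<M_\rho(g,x)<\infty$ and*
$$M_\rho(G,X)\ge\frac{\sqrt n}{600}\,M_\rho(g,x).$$

(b) *The undamped Newton method for $G(Z)=X$ has a cycle of length two.*

(c) *If $n\ge30003$, the undamped Newton method for $g(z)=x$ reaches $x$ in at most two steps from every starting point.*

*Proof.* Put $N:=\lfloor n/3\rfloor$, $\epsilon:=1/(20\sqrt n)$, $\gamma:=1/(20N)$, and $c_b:=b/(10N)$. Choose $s_1,\dots,s_N$ as in Lemma 3.1, and let $\delta_b:=s_b/\sqrt2$, $m_b:=m(\delta_b)$, and $\alpha_b:=\alpha(\delta_b)$. By Lemma 3.2 we may take $s_1$ so small that, for all $b$,
$$|m_b-1|\le\frac1{100N},\qquad|\alpha_b|\le0.7,\qquad1\le\|Y(\delta_b)-X_0\|\le2.$$
Define
$$X:=\bigoplus_b(c_bI+X_0),\qquad Y:=\bigoplus_b(c_bI+Y(\delta_b)),\qquad\hat Y:=\bigoplus_b(c_bI-JY(\delta_b)J).$$
Let $w$ and $\hat w$ be the vectors whose $b$th blocks are, respectively,
$$(c_b+m_b,\;c_b+m_b,\;c_b-2m_b),\qquad(c_b-m_b,\;c_b-m_b,\;c_b+2m_b).$$
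If $n>3N$, complete these vectors and the diagonals of these matrices by entries equal to 3.

Apply Lemma 3.1 to $w$, pairing the first two coordinates of each block. Apply it also to $\hat w$, with the order within each pair reversed. The separation hypothesis holds in both cases because $1/(10N)-4/(100N)\ge\gamma$. We obtain functions $p,\hat p$, sets $S,\hat S$, and points $y,\hat y$. These two points list the eigenvalues of $Y$ and $\hat Y$. The sets $S$ and $\hat S$ are disjoint, since $w$ has a coordinate at most $-1.88$ and $\hat w$ has none below $-1.01$. Set
$$f:=\tfrac12\|\cdot\|^2+p+\hat p.$$
Lemma 3.1(c) gives $\|\nabla^2f-I\|\le0.7(9/8+\epsilon)<0.9$, which proves the Hessian bounds.

*The vector residual.* The coordinates of $x$ lie in $[-1,1.1]\cup\{3\}$. Each $z\in S\cup\hat S$ has $N$ coordinates at distance at least $0.8$ from this set. Therefore $g(x)=x$, $G(X)=X$, and
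$$R_g(z,x)=0\qquad\text{whenever }\|z-x\|<0.8\sqrt N.\tag{9}$$
For $z\in S\cup\hat S$, all coordinates of $z-x$ have modulus at most 6. Lemma 3.1(b) and (c) then give
$$\|R_g(z,x)\|\le\epsilon+0.8\cdot6\sqrt2+6\epsilon\sqrt n\le8.\tag{10}$$
The residual vanishes at all other points, so (10) holds everywhere. Also $R_g(y,x)=\nabla p(y)\ne0$. Hence
$$0<M_\rho(g,x)\le12.5\,N^{-(1+\rho)/2}.\tag{11}$$

By (1) and (10), every Newton step satisfies $\|z^+-x\|\le80$. If $N>10^4$, then (9) shows that the next step lands at $x$. This proves (c).

*The matrix residual.* Formula (7) respects direct sums. Adding $cI$ to $X$ and $c$ to each $y_i$ adds $cI$ to $\Psi$. By Lemma 3.1(a) and (8), the Newton step therefore sends $Y$ to $\hat Y$ and $\hat Y$ to $Y$. These matrices have different spectra, which proves (b).

Since $JX_0J=-X_0$, we have $r:=\|Y-X\|=\|\hat Y-X\|\in[\sqrt N,2\sqrt N]$. Equation (1) and the bound $G'(Y)\succeq\frac1{10}I$ give $\|R_G(Y,X)\|\ge r/10$. Thus $M_\rho(G,X)\ge N^{-\rho/2}/20$. By (11), the ratio of the two constants is at least $\sqrt N/250$. As $N\ge n/5$, part (a) follows. ∎

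For the upper bound we compare the residuals at $x$ and at its transposed copies. Put
$$\omega(t):=\sup\{\|R_g(z,x)\|/\|z-x\|:\ z\in\mathcal D_g,\ 0<\|z-x\|\le t\}.$$
By symmetry, $\phi(x_k):=g_k(x)$ defines a function on the set of coordinate values of $x$. We write $\phi[s,t]$ for its divided differences, and $D_{ik}:=|x_i-x_k|$.

**Lemma 3.4.** *Let $f$ be a symmetric $LC^1$ function on $\mathbb R^n$ or $\ell^2$, and suppose that $\omega$ is finite.*

(a) *If $x_k,x_l,x_m$ are distinct and lie in an interval of length $\Delta$, then*
$$|\phi[x_k,x_l]-\phi[x_l,x_m]|\le5\,\omega(2\Delta).$$

(b) *Suppose that $g(x)=0$, $i\ne j$, and $\Delta:=\max\{D_{ik},D_{jk}\}>0$ for some $k$. Then*
$$\|g'(z)d_{ij}\|\le8\,\omega(s+3\Delta)\,\frac{s+3\Delta}{\Delta}\qquad\forall z\in\mathcal D_g\cap\mathcal B(x,s).$$

*Proof.* If $P$ transposes $k$ and $l$, and $x_k\neq x_l$, then $\|x-Px\|=\sqrt2D_{kl}$ and
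$$R_g(z,x)-R_g(z,Px)=(x_k-x_l)\big(g'(z)-\phi[x_k,x_l]I\big)d_{kl}.\tag{12}$$

(a) Let $z\to x$ in $\mathcal D_g$. By (2) and (12),
$$\|(g'(z)-\phi[x_k,x_l]I)d_{kl}\|\le\sqrt2\,\omega(2\Delta)+o(1).$$
The same holds for the pairs $(l,m)$ and $(m,k)$. Add the three vectors. The terms containing $g'(z)$ cancel because $d_{kl}+d_{lm}+d_{mk}=0$. The $l$th coordinate of the sum is the difference to be estimated.

(b) For any pair with $\Delta/2\le D_{lm}\le2\Delta$, (2) and (12) give $\|g'(z)d_{lm}\|\le4\omega(s+3\Delta)(s+3\Delta)/\Delta$. Either $(i,j)$ is such a pair, or both $(i,k)$ and $(j,k)$ are. In the second case use $d_{ij}=d_{ik}-d_{jk}$. ∎

**Proposition 3.5.** *There is an absolute constant $C$ such that, for every symmetric $LC^1$ function $f$ on $\mathbb R^n$, every $X\in\mathcal S^n$, and every $\rho\in(0,1]$,*
$$M_\rho(G,X)\le C\sqrt n\,M_\rho(g,\lambda(X)).$$

*Proof.* By scaling, it suffices to assume $M_\rho(g,x)\le1$ for $x=\lambda(X)$ and to prove $M_\rho(G,X)\le C\sqrt n$. Then $\omega(t)\le t^\rho$. Let $Y\in\mathcal D_G\setminus\{X\}$, and use the notation (3) with $\|y-x\|\le r$.

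*Step 1: reduction to $g(x)=0$.* We extend $\phi$ to a $C^1$ function on $\mathbb R$ with
$$|\phi'(s)-\phi'(t)|\le C|s-t|^\rho.\tag{13}$$
If $x$ has only one coordinate value, take $\phi$ constant. Otherwise, for each value $t$ choose a nearest other value $t^*$ and set $\phi'(t):=\phi[t,t^*]$. Lemma 3.4(a) gives $|\phi[s,t]-\phi'(t)|\le20|s-t|^\rho$ for any two values, so (13) holds for them. Use cubic Hermite interpolation between consecutive values and affine continuation outside. On an interval of length $h$ between consecutive values we have $|\phi''|\le Ch^{\rho-1}$. This yields (13) on $\mathbb R$.

The map $z\mapsto(\phi(z_i))_i$ is the gradient of a symmetric $C^2$ function. By (13), its semismoothness constant at $x$ is at most $C$. The corresponding matrix map is $Z\mapsto\phi(Z)$. By Lemma 2.2, the $(i,j)$ entry of its residual at $(Y,X)$ is
$$\sum_kU_{ik}U_{jk}(x_k-y_i)\big(\phi[y_i,y_j]-\phi[y_i,x_k]\big),$$
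where $\phi[t,t]:=\phi'(t)$. The last factor has modulus at most $C|x_k-y_j|^\rho$. By the Cauchy–Schwarz and Jensen inequalities, the entry has modulus at most $Cr_ir_j^\rho\le Cr_ir^\rho$. So this residual has norm at most $C\sqrt n\,r^{1+\rho}$.

After subtracting these maps and rescaling, we may assume $g(x)=0$. Then $R:=R_G(Y,X)$ is given by
$$\operatorname{diag}[R]=g(y)-g'(y)(y-\operatorname{diag}[X]),\qquad R_{ij}=A_{ij}(y)X_{ij}\quad(i\ne j).\tag{14}$$

*Step 2: the diagonal.* By (4), $\operatorname{diag}[R]=\sum_Pw_PR_g(y,Px)$. Using (2), (4), and the concavity of $t^{(1+\rho)/2}$, we get
$$\|\operatorname{diag}[R]\|\le\sum_Pw_P\|y-Px\|^{1+\rho}\le r^{1+\rho}.$$

*Step 3: pairs with $D_{ij}>2r$.* Apply Lemma 3.4(b) with $k=i$ and $s=2r$, and then Lemma 2.3. Since $g(x)=0$, this gives $|g_i(y)-g_j(y)|\le CrD_{ij}^\rho$. Also $|y_i-y_j|\ge D_{ij}-\sqrt2r\ge D_{ij}/4$. Hence $|A_{ij}(y)|\le Cr^\rho$, and these pairs contribute at most $Cr^{2+2\rho}$ to $\|R\|^2$.

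*Step 4: pairs with $i\ne j$ and $D_{ij}\le2r$.* For fixed $i$, let $a_i$ be the largest $|A_{ij}(y)|$ among these pairs, or 0 if there is none. The point $y$ and its projection onto $\{z:z_i=z_j\}$ are at distance less than $4r$ from $x$. Lemmas 3.4(b) and 2.3 therefore give
$$a_iD_{ik}\le C(r+D_{ik})^{1+\rho}\qquad\forall k.\tag{15}$$
Since the rows of $U$ are orthogonal,
$$X_{ij}=\sum_k(x_k-x_i)U_{ik}U_{jk}.\tag{16}$$
Split this sum as $X'_{ij}+X''_{ij}$, where $X'_{ij}$ contains the terms with $D_{ik}\le6r$. The orthogonality of $U$ and (15) give
$$a_i^2\sum_j(X'_{ij})^2\le\sum_{k:\,D_{ik}\le6r}a_i^2D_{ik}^2U_{ik}^2\le Cr^{2+2\rho}.$$
If $D_{ik}>6r$, then both $|x_k-y_i|$ and $|x_k-y_j|$ are at least $D_{ik}/2$. For such $k$, (15) gives
$$a_iD_{ik}\le Cr^{\rho-1}|x_k-y_i|\,|x_k-y_j|.$$
Thus $a_i|X''_{ij}|\le Cr^{\rho-1}r_ir_j$. Summing over $i$ and $j$, we find that the pairs of this step contribute at most $Cnr^{2+2\rho}$ to $\|R\|^2$.

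Steps 2–4 give $\|R\|\le C\sqrt n\,r^{1+\rho}$. ∎

*Remarks.* (i) The two propositions give the worst-case radius of convergence of Newton's method. Suppose that $f$ is $C^2$, $\nabla^2f\succeq\mu I$ with $\mu>0$, and $0<M:=M_\rho(g,\lambda(X))<\infty$. By (1) and Proposition 3.5, the iteration for $G(Z)=G(X)$ converges from every $Y$ with
$$\|Y-X\|^\rho<\frac{\mu}{C\sqrt n\,M}.$$
By (11), the cycle in Proposition 3.3 satisfies $\|Y-X\|^\rho\le600\mu/(\sqrt n\,M)$ with $\mu=1/10$. So only the absolute constant can be improved.

(ii) No loss occurs for $f$ itself. If $f$ is locally Lipschitz, the gradient formula of [11] and (4) give $R_F(Y,X)=\sum_Pw_PR_f(y,Px)$. The argument of Step 2 and restriction to diagonal matrices then yield $M_\rho(F,X)=M_\rho(f,\lambda(X))$. Likewise $G$ is $L$-Lipschitz whenever $g$ is, by [7] applied to $\frac L2\|\cdot\|^2\pm f$.

## 4. $SC^1$ spectral functions of Hilbert–Schmidt operators

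Proposition 3.3 rules out passing to infinite dimensions by a uniform bound on the constants. In this section we show that the qualitative theorem nevertheless survives.

Let $\mathcal S^\infty$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on real $\ell^2$. We regard $\mathcal S^n$ as its upper left corner. Each $X\in\mathcal S^\infty$ has an orthonormal eigenbasis, and the corresponding eigenvalue list $\lambda(X)\in\ell^2$ is unique up to a permutation. So $F=f\circ\lambda$ is well defined for symmetric $f$ on $\ell^2$. The facts we need follow from their finite-dimensional versions; compare [4] for the first-order theory.

**Lemma 4.1.** *Let $f$ be symmetric on $\ell^2$ with an $L$-Lipschitz gradient.*

(a) *In the notation (3), $\operatorname{diag}[X]$ lies in the closed convex hull of $\operatorname{orb}x$, and $\inf_P\|y-Px\|\le r$.*

(b) *$F$ has an $L$-Lipschitz gradient, given by the formula in Lemma 2.2.*

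(c) *If $Y\in\mathcal D_G$, then $y\in\mathcal D_g$, and the formula for $G'(Y)$ in Lemma 2.2 holds.*

*Proof.* (a) Truncating and orthonormalizing its columns shows that $U$ is a strong limit of orthogonal operators $U_\nu=Q_\nu\oplus I$ with $Q_\nu$ finite. Then $U_\nu\operatorname{Diag}[x]U_\nu^T\to X$ in $\mathcal S^\infty$. Apply (4) and pass to the limit.

(b) By (a), $F$ is continuous. The functions $\frac L2\|\cdot\|^2\pm F$ are convex on each $\mathcal S^n$ by [7], and hence on $\mathcal S^\infty$. For a continuous function on a Hilbert space, this is equivalent to having an $L$-Lipschitz gradient. On $\operatorname{Diag}[y]+\mathcal S^n$, $F$ is the spectral function of $f(\cdot,y_{n+1},y_{n+2},\dots)$. Lemma 2.2 therefore identifies every finite corner of $G(\operatorname{Diag}[y])$.

(c) Restriction to diagonal operators gives $y\in\mathcal D_g$. The restrictions used in (b) identify $\langle G'(Y)H,H'\rangle$ for $H,H'\in\bigcup_n\mathcal S^n$. This set is dense, and both sides of the formula are bounded operators by Lemma 2.3. ∎

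**Proposition 4.2.** *Let $f$ be symmetric on $\ell^2$ with a globally Lipschitz gradient, and let $X\in\mathcal S^\infty$. If $g$ is semismooth at $x=\lambda(X)$, then $G$ is semismooth at $X$.*

*Proof.* For directional differentiability we follow [13, Prop. 4.4]. Work in an eigenbasis of $X$ and let $H\in\mathcal S^n$. By Rellich's theorem [10, Chap. II], $X+tH=Q(t)\operatorname{Diag}[\mu(t)]Q(t)^T$, where $Q$ is orthogonal, $Q$ and $\mu$ are analytic near 0, and $\mu(0)=x$. Since $g$ is Lipschitz and directionally differentiable at $x$, the map $t\mapsto G(X+tH)$ has a right derivative at 0. Since $G$ is Lipschitz, the same follows for all $H\in\mathcal S^\infty$ by density.

Next we reduce to $g(x)=0$. The function $\phi$ is Lipschitz on the coordinate values of $x$, and $g(x)\in\ell^2$. Hence the definition $\phi(0):=0$ is consistent and continuous. The values can accumulate only at 0. If they do, Lemma 3.4(a) and $\omega(0+)=0$ show that $\phi[s,t]$ has a limit as $s,t\to0$. Thus the divided differences converge at every accumulation point of a compact set. By Whitney's theorem [17], $\phi$ has a $C^1$ extension to $\mathbb R$, which we take compactly supported.

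Approximate $\phi$ in the $C^1$ norm on bounded intervals by polynomials vanishing at 0. By Lemma 4.1(b), the associated polynomial maps converge to $Z\mapsto\phi(Z)$ in the Lipschitz norm on balls. So this map is $C^1$, as is its restriction to diagonal operators. Subtracting them, we may assume $g(x)=0$. Let $L$ and $\omega$ now refer to the new $g$.

Let $Y\in\mathcal D_G\setminus\{X\}$. By Lemma 4.1 we may use (3) and (14), with $\|y-x\|\le2r$.

*The diagonal.* Fix $\epsilon>0$. Since $\omega\le2L$ and $\omega(0+)=0$, there is $K_\epsilon$ such that
$$t\,\omega(t)\le\epsilon t+K_\epsilon t^2\le\epsilon r+(\epsilon/r+K_\epsilon)t^2\qquad\forall t>0.$$
By (2), every $\xi\in\operatorname{orb}x$ satisfies
$$\|g(y)-g'(y)(y-\xi)\|\le\epsilon r+(\epsilon/r+K_\epsilon)\big(\|y\|^2+\|x\|^2-2\langle y,\xi\rangle\big).$$
The left side is continuous and convex in $\xi$, and the right side is continuous and affine. By Lemma 4.1(a), the inequality holds at $\xi=\operatorname{diag}[X]$, where the last factor equals $r^2$. Thus $\|\operatorname{diag}[R]\|\le2\epsilon r+K_\epsilon r^2$, and so $\operatorname{diag}[R]=o(r)$.

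*The other entries.* Fix $\theta>0$. There is $\eta\in(0,\theta]$ such that every index $i$ has one of the following properties:

- (I) $\eta\le D_{ik}\le\theta$ for some $k$;
- (II) for every $k$, either $D_{ik}=0$ or $D_{ik}>\theta$.

This is clear if $x$ has finitely many values. Otherwise choose $k$ with $0<|x_k|\le\theta/2$. This $k$ serves in (I) for all $i$ with $|x_i|\le|x_k|/2$, and only finitely many values remain.

Let $r\le\eta/8$ and $i\ne j$. There are three cases.

- If $D_{ij}>\eta$, then $|y_i-y_j|\ge\eta/2$ and $\|g(y)\|\le2Lr$. Hence $|A_{ij}(y)|\le6Lr/\eta$.
- If $D_{ij}\le\eta$ and (I) holds, apply Lemma 3.4(b) with $s=2\eta$ and $\eta\le\Delta\le2\theta$. Lemma 2.3 then gives $|A_{ij}(y)|\le40\,\omega(10\theta)$.
- If $D_{ij}\le\eta$ and (II) holds, then $x_i=x_j$, and $D_{ik}\le4|x_k-y_i||x_k-y_j|/\theta$ for all $k$. By (16), $|X_{ij}|\le4r_ir_j/\theta$. Also $|A_{ij}(y)|\le\sqrt2L$ by Lemma 2.3.

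The off-diagonal part of $R$ therefore has norm at most $40\,\omega(10\theta)r+CLr^2/\eta$. Divide by $r$, let $r\to0$, and then let $\theta\to0$. ∎

## 5. An example

We finish by showing that the $o$-estimate in Proposition 4.2 cannot be replaced by any prescribed rate, even when $g$ is strongly semismooth. In particular, the assertion about orders in [13, Prop. 4.5] fails in $\mathcal S^\infty$.

**Proposition 5.1.** *Let $\kappa:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\kappa(0+)=0$. There is a symmetric, strongly convex function $f$ on $\ell^2$ such that the following hold.*

(a) *$g$ is globally Lipschitz, and it is Fréchet differentiable and strongly semismooth at every point.*

(b) *There are $X\in\mathcal S^\infty$ and $Y_k\to X$, $Y_k\ne X$, such that $F$ is $C^\infty$ near each $Y_k$ and*
$$\|R_G(Y_k,X)\|\ge\kappa(\|Y_k-X\|)\,\|Y_k-X\|.$$

*In particular, for $\kappa(t)=1/\log(2+1/t)$, the map $G$ is not $\rho$-order semismooth at $X$ for any $\rho>0$.*

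*Proof.* We build $x=(x^1,x^2,\dots)$ in finite blocks, starting from $a_0:=1/4$. At stage $k$, choose first a small $t_k>0$ and then a large integer $N_k$ so that, with $a_k:=t_k/\sqrt{2N_k}$,
$$t_k\le a_{k-1}/10,\qquad\kappa(2t_k)\le a_{k-1}/2,\qquad4t_k\le2^{-k}\varrho_l\quad(1\le l<k),\qquad a_k\le t_k^2.\tag{17}$$
The radii $\varrho_l$ come from the earlier stages, as described next.

Put $c_b:=2+b/(2N_k)$ for $b=1,\dots,N_k$. Let $x^k$ consist of the pairs $a_k(c_b+1,c_b-1)$. Let $w^k$ consist of $x^1,\dots,x^{k-1}$, followed by the pairs $a_k(c_b,c_b)$ and then by zeros. Apply Lemma 3.1 to $w^k$ and these pairs, with $\epsilon=t_k$, all $\alpha_b=a_{k-1}$, an admissible $\gamma\le a_k/4$, and admissible $s_b$. This gives $p_k$, $S_k$, and $y^k$. Choose $\varrho_k>0$ so that $\mathcal B(y^k,\varrho_k)\subset S_k$ and $p_k$ is affine on this ball.

Since $\|x^k\|\le4t_k$, we have $x\in\ell^2$. By (17), the part of $x$ after block $k$ has norm at most $\varrho_k/2$.

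Let $\mathcal Z$ be the closure of $\operatorname{orb}x$. Each coordinate of a point of $\mathcal Z$ is either 0 or a coordinate value of $x$. Every $z\in S_k$ has $2N_k$ coordinates in $I_k:=[1.75a_k,2.75a_k]$, an interval at distance at least $a_k/4$ from all these numbers. Hence
$$\|z-\xi\|\ge t_k/4\qquad\forall z\in S_k,\ \xi\in\mathcal Z.\tag{18}$$
For $l>k$, no point of $S_l$ has a coordinate in $I_k$. So the closed sets $S_k$ are pairwise disjoint. Since $w^k\to x$, each point outside $\mathcal Z$ has a neighborhood that meets only finitely many of them.

Set $p:=\sum_kp_k$ and $f:=\frac12\|\cdot\|^2+p$. As $\|\nabla p_k\|\le a_k$, the function $p$ is $C^1$. The Hessians of its partial sums have norm at most $1/2$, so $\nabla p$ is $\frac12$-Lipschitz and $f$ is strongly convex. Moreover, $p$ is $C^\infty$ outside $\mathcal Z$, and $\nabla p=0$ on $\mathcal Z$.

(a) Only points $\xi\in\mathcal Z$ need attention. Let $z\in S_k$ and $T:=\|z-\xi\|$. By (17) and (18),
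$$\|\nabla p(z)\|\le a_k\le16T^2.$$
Since $\nabla p$ vanishes outside the sets $S_k$, it is Fréchet differentiable at every point of $\mathcal Z$, with derivative zero.

Write $\nabla^2p(z)=\beta vv^T+E$ as in Lemma 3.1(c). Then $\|E(z-\xi)\|\le t_kT\le4T^2$. If $\beta\ne0$, then $z_i,z_j\in I_k$, and there are two cases.

- If $\xi_i,\xi_j\le3.5a_k$, then $|\beta\langle v,z-\xi\rangle|\le4a_k\le64T^2$.
- Otherwise one of $\xi_i,\xi_j$ is at least $a_{k-1}$. Then $T\ge a_{k-1}/2$, and $|\beta\langle v,z-\xi\rangle|\le\frac98a_{k-1}T\le3T^2$.

Thus $\|R_g(z,\xi)\|\le84T^2$. The residual vanishes when $z$ lies in no $S_k$. This proves (a).

(b) Let $X:=\operatorname{Diag}[x]$, so that $G(X)=X$. Fix $k$, and put $\delta_b:=s_b/\sqrt2\le a_k$, using the numbers $s_b$ of stage $k$. Define operators supported on block $k$ by
$$H:=\bigoplus_b\begin{pmatrix}a_k&0\\0&-a_k\end{pmatrix},\qquad W:=\bigoplus_b\begin{pmatrix}0&\delta_b\\\delta_b&0\end{pmatrix},$$
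and let $Y_k:=X-H+W$. Then $\|H\|=t_k$ and $t_k\le\|Y_k-X\|\le2t_k$.

An eigenvalue list of $Y_k$ lies within $\varrho_k/2$ of $y^k$, and the eigenvalues $a_kc_b\pm\delta_b$ are simple and isolated. By Lemmas 3.1(a) and 4.1(a), $p\circ\lambda$ is, near $Y_k$, an affine function of the continuations of these eigenvalues. Simple isolated eigenvalues depend analytically on the operator [10], so $F$ is $C^\infty$ near $Y_k$. For small $s$ and $t$,
$$h(s,t):=(p\circ\lambda)(Y_k+sW+tH)=\text{const}-2a_{k-1}\sum_b\delta_b\sqrt{(1+s)^2\delta_b^2+t^2a_k^2}.$$
Since $Y_k-X=W-H$ and $h$ is even in $t$,
$$\langle R_G(Y_k,X),H\rangle=(h_t-h_{st}+h_{tt})(0,0)=-2a_{k-1}N_ka_k^2=-a_{k-1}t_k^2.$$
Together with (17), this gives
$$\|R_G(Y_k,X)\|\ge a_{k-1}t_k\ge2t_k\,\kappa(2t_k)\ge\kappa(\|Y_k-X\|)\,\|Y_k-X\|.\qquad∎$$
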